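# The Cubic Price of Horizon-Free Hyperparameter Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for learning rate, momentum and batch size take the token budget $T$ as an input. For optimizers built on a Linear Minimization Oracle (LMO), such as signSGD and Muon, Shulgin et al. derive several laws with rate $T^{-1/4}$, and ask what is lost when a run outlives the budget it was tuned for. We determine the smallest possible worst-case loss. With all three hyperparameters following arbitrary predetermined schedules, one run can guarantee a nonincreasing rate $O(r(T))$ at every budget if and only if $\sum_T (T\,r(T))^{-4/3}<\infty$. Hence even $T^{-1/4}(\log T)^{3/4}$ is out of reach, and serving $n$ well-separated budgets multiplies the token cost by $\Theta(n^3)$. The exponent comes from normalization: scaling the same direction by the dual norm of the stochastic gradient lowers the token overhead from about $\log^3T$ to about $\log T$. With fixed momentum, the obstruction already appears on one two-dimensional problem.

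## 1 Introduction

The length of a training run is often undecided when it starts. Runs are extended, and checkpoints are released along the way. Hyperparameter scaling laws, however, prescribe a different run for each token budget.

Shulgin et al. [1] obtain such laws for LMO methods by minimizing a convergence bound of Kovalev [2]. Their three tuning regimes all reach gradient norm $T^{-1/4}$ with $T$ tokens. Among their open directions is the cost of prolonging training without retuning, and how that cost grows with the budget.

We study the most favorable version of this question. Learning rate, momentum and batch size may change at every step, with no monotonicity or regularity imposed, and we score only the best iterate so far. The one restriction is that a single schedule serves all budgets. The standard horizon-free schedule gives $T^{-1/4}\log T$ [4], while the lower bounds we know for this setting are of order $T^{-1/4}$ [6, 7, 8]. We close this gap for signSGD and Muon, and the answer lies strictly between the two.

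**(i)** Let $\kappa(T)$ be the factor by which a run overspends tokens at budget $T$, relative to the tuned laws. Every schedule satisfies $\sum_T T^{-1}\kappa(T)^{-1/3}\le C$ for an absolute constant $C$.

**(ii)** This inequality is the only obstruction. Every rate it permits is attained by a modification of the laws in [1], with either momentum or batch size held fixed.

**(iii)** Substituting the running token count for $T$ in those laws is suboptimal. Its overhead is $\Theta(\log^4T)$, whereas the optimal exponent is $3$.

**A note on scope.** The lower bounds are worst-case statements under the assumptions of [1], for one continuing run with a schedule fixed in advance. Restarting from the initial point with doubled budgets avoids the overhead, but discards the trained weights.

## 2 Preliminaries

We minimize a possibly non-convex $f$ from $x^0=0$. The space carries a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and $\rho=\max_{v\ne0}\|v\|_\star/\|v\|_2$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

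**Problems.** Fix $\Delta,L,\sigma>0$. A *problem* is a function $f$ with an unbiased single-sample gradient oracle $G(x,\xi)$ such that

$$f(0)-\inf f\le\Delta,\qquad \|\nabla f(x)-\nabla f(x')\|_\star\le L\|x-x'\|,\qquad \rho^2\,\mathbb E\|G(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2 .$$

Our $\sigma$ is the product $\rho\sigma$ of [1], so $(\Delta,L,\sigma)$ are the three constants in their proxy. One oracle call counts as one token.

**Optimizers.** A *schedule* is a deterministic sequence $\eta_k>0$, $\alpha_k\in(0,1]$, $b_k\in\{1,2,\dots\}$, for $k\ge0$. Let $g^k$ average $b_k$ independent oracle calls at $x^k$. Starting from $m^0=0$, the method [2, 3, 9] is

$$m^{k+1}=(1-\alpha_k)m^k+\alpha_kg^k,\qquad x^{k+1}=x^k+\eta_k\,\mathrm{lmo}(m^{k+1}),\tag{1}$$

where $\mathrm{lmo}(m)$ minimizes $\langle m,\cdot\rangle$ over the unit ball. Taking $\alpha_0=1$ gives the matched initialization of [1].

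Our upper bounds hold for every norm. Our lower bounds hold for each of three families:

- *signSGD* on $\mathbb R^d$, with the $\ell_\infty$ norm and $\mathrm{sign}(0)=0$;
- *Muon* on $\mathbb R^{d\times d}$, with the spectral norm and the polar factor of the reduced SVD;
- *block-normalized SGD* with three blocks, where the norm is the largest Euclidean norm of a block, and a block with zero momentum stays in place.

**Performance.** Let $t_k=1+b_0+\dots+b_{k-1}$ be the running token count. A budget $T$ pays for $K(T)=\max\{K:t_K\le T+1\}$ steps. For a family and a schedule, define

$$\mathrm{risk}(T)=\sup\ \mathbb E\min_{0\le k\le K(T)}\|\nabla f(x^k)\|_\star,\qquad \kappa(T)=\frac{T\,\mathrm{risk}(T)^4}{\Delta L\sigma^2},$$

where the supremum runs over all dimensions and problems. We prove the upper bounds for the larger quantity $\min_k\mathbb E\|\nabla f(x^k)\|_\star$, so our results hold for either order of minimum and expectation.

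For small $\varepsilon$, the laws of [1] reach accuracy $\varepsilon$ with $O(\Delta L\sigma^2\varepsilon^{-4})$ tokens. We therefore call $\kappa(T)$ the *token overhead*.

## 3 Derivation of Horizon-Free Scaling Laws

### 3.1 The attainable rates

Our main result, proved in Appendices B.1–B.6, says that all budgets draw on one finite allowance.

**Theorem 1 (Lower bound for all schedules).** *For each of the three families and every schedule,*

$$\sum_{T\ge\sigma^2/(\Delta L)}\frac1{T\,\kappa(T)^{1/3}}\le C.\tag{2}$$

Here is an informal account of the exponent, with $\Delta=L=\sigma=1$. Suppose a run travels a distance $D$ using $T$ tokens. A stretch of length $h$ receives about $Th/D$ tokens, too few to detect a slope $h$ when $h\approx(D/T)^{1/3}$. The run can then be led uphill by $Dh=D^{4/3}T^{-1/3}$. Overhead $\kappa$ requires $D\gtrsim(T/\kappa)^{1/4}$, so the climb is at least of order $\kappa^{-1/3}$. Later budgets must descend from all the height gained earlier.

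The difficulty is to force this climb against every momentum schedule. Skewed noise does so when the memory of the buffer is short. When it is long, we inject momentum along unused directions, let an uphill slope absorb it, and return the buffer exactly to zero. A counting argument shows that one of these mechanisms applies at each scale, unless the steps are long enough to hide the climb between iterates.

The next result, proved in Appendix B.8, shows that (2) is sharp.

**Theorem 2 (Matching schedules).** *Let $r:\{1,2,\dots\}\to(0,\infty]$ be nonincreasing with $\sum_T(T\,r(T))^{-4/3}\le1$. Put*

$$s(t)=\max\Big\{\frac1t,\ \sup_{T\ge t}\frac1{T\,r(T)}\Big\}^{1/3},\qquad s_k=s(t_k).$$

*Suppose that for some $\lambda\ge1$ the schedule satisfies*

$$s_k^2/\lambda\le\alpha_k/b_k\le s_k^2,\qquad \eta_k=\alpha_ks_k.\tag{3}$$

*Then for every norm, every problem and every $T$,*

$$\min_{k\le K(T)}\mathbb E\|\nabla f(x^k)\|_\star\le C\lambda^{7/3}(\Delta+L+\sigma)\,r(T).$$

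Since $s_k\le1$, condition (3) can be met at any fixed batch size $b$, with $\alpha_k=s_k^2$ and $\lambda=b$. It can also be met at any fixed momentum $\alpha$, with $b_k=\lceil s_k^{-2}\rceil$ and $\lambda=2/\alpha$.

The hard problem in Theorem 1, including its dimension, may depend on $T$. A scaling study instead keeps one model and varies the budget. For the usual choice of fixed momentum, the obstruction survives this restriction (Appendix B.7).

**Theorem 3 (Fixed model, bounded momentum memory).** *Take any schedule with $\inf_k\alpha_k>0$, and any positive $r$ with $\sum_T(T\,r(T))^{-4/3}=\infty$. There is one problem on $\mathbb R^2$ on which signSGD satisfies, with probability at least $3/4$,*

$$\limsup_{T\to\infty}\ \frac{\min_{k\le K(T)}\|\nabla f(x^k)\|_\star}{r(T)}=\infty .$$

*The same holds for Muon on $2\times2$ matrices.*

### 3.2 Optimal asymptotics

The following consequences hold for each of the three families. Proofs are in Appendix B.9.

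**Corollary 1 (Series test).** *For positive nonincreasing $r$, some schedule has $\mathrm{risk}(T)=O(r(T))$ if and only if $\sum_T(T\,r(T))^{-4/3}<\infty$.*

For example, $T^{-1/4}(\log T)^{3/4}\log\log T$ is attainable, and $T^{-1/4}(\log T\,\log\log T)^{3/4}$ is not. The tradeoff is already present when only finitely many budgets matter and all are known in advance.

**Corollary 2 (Several checkpoints).** *Let $\Delta=L=\sigma=1$, and take budgets $T^{(1)},\dots,T^{(n)}$ with $T^{(i+1)}\ge2T^{(i)}$.*

1. *Every schedule satisfies $\sum_i\kappa(T^{(i)})^{-1/3}\le C$.*
2. *If $\sum_i\kappa_i^{-1/3}\le1$, some schedule has $\kappa(T^{(i)})\le C\kappa_i$ for all $i$.*

*In particular, the best possible value of $\max_i\kappa(T^{(i)})$ is $\Theta(n^3)$.*

All three optimal regimes of [1] have $\eta/b\propto T^{-3/4}$ and $\alpha/b\propto T^{-1/2}$. The obvious way to remove the horizon is to replace $T$ by $t_k$. This wastes one more logarithm than necessary.

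**Corollary 3 (Laws evaluated at the running token count).** *If $\eta_k\asymp b_kt_k^{-3/4}$ and $\alpha_k\asymp b_kt_k^{-1/2}$, then $\mathrm{risk}(T)=\Theta(T^{-1/4}\log T)$ and $\kappa(T)=\Theta(\log^4T)$ as $T\to\infty$.*

Finally, the geometry does not force the exponent $3$. A standard steepest-descent calculation gives a smaller overhead on the same problems.

**Proposition 1 (Unnormalized steps).** *Fix $\delta>0$ and $b_k=\lceil(k+3)\log^{1+\delta}(k+3)\rceil$. For every norm, the method $x^{k+1}=x^k+L^{-1}\|g^k\|_\star\,\mathrm{lmo}(g^k)$ has $\kappa(T)=O(\log^{1+\delta}T)$.*

## 4 Discussion and Connections with the Literature

**Lower bounds at a known budget.** Arjevani et al. [6] prove that $T^{-1/4}$ is optimal in Euclidean geometry, and Zhang and Lin [7] treat spectral geometry. Tao et al. [8] prove a lower bound of this order for signSGD and Muon in fixed dimension, with constant learning rate and momentum. Each result concerns one budget, where tuning attains the bound. Theorem 1 constrains all budgets jointly and lets all three hyperparameters vary.

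**Horizon-free guarantees.** Hübler et al. [4] obtain $O(T^{-1/4}\log T)$ for normalized SGD with $\eta_k\propto k^{-3/4}$ and $\alpha_k=k^{-1/2}$. For signSGD and Muon, Corollary 3 shows that this logarithm is a real property of the schedule, and Corollary 1 shows how much of it can be removed. Our upper bound is a time-varying form of the analysis of Cutkosky and Mehta [3] and Kovalev [2].

**Other costs of an unknown horizon.** Kornowski and Shamir [10] show that the last iterate of gradient descent on convex Lipschitz functions pays a polylogarithmic factor when the horizon is unknown. Li, Chen and Wang [11] characterize time-uniform confidence bounds for smooth convex SGD by a reciprocal-square series test. Corollary 1 has a similar form. It concerns the best iterate in expectation, and its exponent comes from the interaction of noise with normalization.

**Origins of the construction.** Hiding a hill between iterates, followed by a long shallow descent, appears in [4, Lemma 7]. Related lower bounds for momentum-free normalized SGD are in [5]. Karimireddy et al. [12] use skewed noise to reverse sign updates. The Gaussian identity in Appendix B.6 is familiar from one-bit compressed sensing [13], and signSGD instances are lifted to Muon in [8]. To our knowledge, the momentum-driven climb and the classification of arbitrary schedules are new.

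**Momentum versus batch size.** In [1], many batch-size laws are equally good at leading order once momentum is retuned. Our results confirm this for the true horizon-free worst case. Scheduling both quantities attains no rate beyond those available when either one is fixed.

## 5 Conclusion

We characterized the rates that one run of signSGD or Muon can guarantee across token budgets. Accuracy at one budget costs accuracy at the others, according to (2). The laws of [1] attain every admissible rate once the scale $T^{-1/4}$ is replaced by the running scale $s(t)$.

**Limitations and future work.** The lower bound needs separately normalized blocks, so SGD with one global Euclidean normalization remains open. We do not treat weight decay, Nesterov momentum or data-dependent schedules. The hard problems use rare large gradients and let the loss rise above its initial value. The assumptions of [1] permit both, but stronger assumptions may lower the overhead. Our constants are large, and we make no quantitative claim about practical training.

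# Appendix

## A Horizon-free scaling summary

For large token counts $t$, take $s\propto(t\log t)^{-1/4}(\log\log t)^{-1/3}$. By Theorem 2, each row below attains $O(T^{-1/4}(\log T)^{3/4}\log\log T)$ in one run. Freezing $s=T^{-1/4}$ and $t=T$ recovers Theorems 1–3 of [1].

| Regime | Batch size $b$ | Momentum parameter $\alpha$ | Learning rate $\eta$ |
|---|---|---|---|
| Fixed momentum | $\propto s^{-2}$ | constant | $\propto s$ |
| Fixed batch size | constant | $\propto s^2$ | $\propto s^3$ |
| Both varying | $\propto t^{1/6}$ | $\propto b s^2$ | $\propto b s^3$ |

## B Proofs

### B.1 Reduction of Theorem 1 to a height bound

Replacing $f(x)$ by $f(x\sqrt{\Delta/L})/\Delta$, and rescaling the oracle and $\eta_k$ accordingly, preserves $\kappa$ and turns $\sigma^2$ into $\sigma^2/(\Delta L)$. We therefore assume $\Delta=L=1$ in B.1–B.7.

Let $z_k=\eta_0+\dots+\eta_{k-1}$ be the distance traveled. Set $D_j=2^jD_0$, where $D_0$ is a large absolute constant. For $j\ge1$, define

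$$T_j=\sum_{k:\,z_k<D_j}b_k,\qquad N_j=\max\{T_j,\sigma^2\},\qquad H_j=D_j^{4/3}(\sigma^2/N_j)^{1/3}.$$

We only use indices with $T_j<\infty$. Put $N_0=\sigma^2$, $H_0=1$, $S_{-1}=0$ and $S_j=H_0+\dots+H_j$.

Given $T$, let $J=J(T)$ be the number of $j\ge1$ with $T_j\le T$. Then $z_{K(T)}<D_{J+1}$, since otherwise $T_{J+1}\le T$. Define

$$\varepsilon_T=\min_{0\le j\le J}S_j/D_j .$$

**Proposition 2.** *Fix a schedule and $T$. Consider block-normalized SGD on points $x=(z,y,v)\in\mathbb R\times\mathbb R\times\mathcal V$. There are a finite-dimensional space $\mathcal V$, a function $f\ge0$ and an unbiased oracle such that:*

- *$f(0)\le C$, and $\nabla f$ is $C$-Lipschitz in the Euclidean norm;*
- *at each point, the oracle has finite support and variance at most $C\sigma^2$;*
- *with probability at least $1/2$, $|\partial_zf(x^k)|\ge c\,\varepsilon_T$ for all $k\le K(T)$.*

Dividing $f$ and its oracle by a constant does not change the iterates of (1). So Proposition 2 gives

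$$\mathrm{risk}(T)\ge c\,\varepsilon_T\tag{4}$$

for block-normalized SGD. Appendix B.6 transfers (4) to the other two families.

To deduce Theorem 1, note that $T\ge\sigma^2$ and $j\le J(T)$ imply $N_j\le T$. Using $\sum_{T\ge N}T^{-4/3}\le4N^{-1/3}$, we get

$$\sum_{T\ge\sigma^2}\frac{\sigma^{2/3}}{(T\varepsilon_T)^{4/3}}\le4\sum_{j\ge0}\Big(\frac{D_j}{S_j}\Big)^{4/3}\Big(\frac{\sigma^2}{N_j}\Big)^{1/3}=4D_0^{4/3}+4\sum_{j\ge1}\frac{S_j-S_{j-1}}{S_j^{4/3}}\le4D_0^{4/3}+12.\tag{5}$$

The last step compares the sum with $\int_1^\infty S^{-4/3}\,dS=3$. Since $T^{-1}\kappa(T)^{-1/3}=\sigma^{2/3}(T\,\mathrm{risk}(T))^{-4/3}$, inequalities (4) and (5) prove (2).

### B.2 Classifying the schedule at each scale

*Window* $j\ge1$ is the interval $[D_j/2,D_j)$. Fix one window and drop the index $j$. Split it into $M$ half-open *cells* of length $h$, where

$$M=\lceil D^2/H\rceil,\qquad h=\frac D{2M},\qquad \bar n=\frac NM.$$

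These definitions give

$$M\ge D^{2/3},\qquad H/8\le Mh^2\le H/4,\qquad h^2\bar n\le\sigma^2/4.\tag{6}$$

Let $I_i$ be the set of steps $k$ with $z_k$ in cell $i$, and let $n_i=\sum_{k\in I_i}b_k$. Then $\sum_in_i\le M\bar n$. Fix $\gamma=10^{-3}$. Call the window **sparse** if at least $\gamma M$ cells are empty.

Now suppose it is not sparse, and let $k_-$ and $k_+$ be its first and last steps. For $k_-\le k\le k_+$, put

$$W_k=1-\prod_{l=k_-}^k(1-\alpha_l),\qquad \bar\alpha_k=\alpha_k/W_k\in[\alpha_k,1].$$

Then $\bar\alpha_{k_-}=1$, and induction on $k$ gives

$$m^{k+1}=(1-W_k)\,m^{k_-}+W_k\,\bar m^{k+1},\qquad\text{where}\quad \bar m^{k+1}=(1-\bar\alpha_k)\bar m^k+\bar\alpha_kg^k,\quad \bar m^{k_-}=0.\tag{7}$$

Cell $i$ overwrites the fraction $a_i=1-\prod_{k\in I_i}(1-\bar\alpha_k)$ of $\bar m$. This is positive exactly when the cell is nonempty. Call the cell *slow* if $a_i\le1/2$.

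Let $\ell_i$ be the least nonnegative integer with $n_i\le4^{\ell_i}\bar n/\gamma$. If $\ell_i\ge1$, then $\ell_i\le4^{\ell_i-1}<\gamma n_i/\bar n$. Hence $\sum_i\ell_i\le\gamma M$. Put $\tilde a_i=2^{-\ell_i}a_i$.

We now select *head* cells, starting with the first nonempty cell. Given a head $i$, let $q_i\in\{0,\dots,M-i\}$ be the largest integer such that

$$a_{i+t}\le\min\{1/2,\ 2^{2-t}\tilde a_i\}\qquad\text{for all }1\le t\le q_i.\tag{8}$$

Cells $i+1,\dots,i+q_i$ are its *followers*. Cell $i+q_i+1$, if it exists, is the next head. It violates (8), so it is nonempty. Call the window **inertial** if $\sum_{\text{heads}}q_i\ge\gamma M$, and **forgetful** otherwise.

**Lemma 1.** *A forgetful window has at most $4\gamma M$ slow cells.*

*Proof.* For a head $i$, put $\Phi_i=\lfloor\log_2(1/a_i)\rfloor\ge0$. The first head has $a_i=1$, so $\Phi_i=0$.

Let $i'$ be the head after $i$. If $i'$ is not slow, then $\Phi_{i'}=0\le\Phi_i$. If it is slow, the failure of (8) gives $a_{i'}>2^{1-q_i-\ell_i}a_i$, so $\Phi_{i'}\le\Phi_i+q_i+\ell_i-1$. Summing over consecutive heads shows that at most $\sum(q_i+\ell_i)\le2\gamma M$ heads are slow.

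The remaining cells are followers, or empty cells before the first head. There are fewer than $\gamma M$ of each kind. ∎

### B.3 The objective

For each window $1\le j\le J$ we will construct a function $F_j$, together with mean-zero noise in the $y$ and $v$ blocks. They will have the following properties.

- **(P1)** $0\le F_j\le H_j$, $F_j(0)=0$, and $\nabla F_j$ is $2$-Lipschitz.
- **(P2)** $F_j$ depends only on $z$ if the window is sparse, only on $y$ if it is forgetful, and only on coordinates of $v$ reserved for window $j$ if it is inertial. In the first two cases, $F_j'$ vanishes outside $(D_j/2,D_j)$. In the sparse case it also vanishes at every $z_k$.
- **(P3)** With probability at least $1/2$, the run on the objective (9) below has $F_j(x^k)\ge cH_j$ for all $j\le J$ and all $k$ with $z_k\ge D_j$.

We first show how these imply Proposition 2. The idea is to spend height gained in early windows on a downward slope in later ones. For $0\le i\le J$ and $1\le j\le J$, let

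$$\mu_{ij}=H_i^{-1}\,\mathrm{length}\big([S_{i-1},S_i)\cap[\varepsilon_TD_{j-1},\varepsilon_TD_j)\big).$$

Then $\sum_j\mu_{ij}\le1$. Because $\varepsilon_TD_j\le S_j$, we have $\mu_{ij}=0$ for $i>j$, and $\sum_i\mu_{ij}H_i=\varepsilon_TD_j/2$.

Fix a nondecreasing $C^2$ function $\tau$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[5,\infty)$, and has $\tau'\ge c$ on $[2,4]$. With $\omega(t)=\pi/2-\arctan t$ and $F_0\equiv1$, set

$$f(x)=\omega(z)+\omega(y)+\sum_{i=0}^J\theta_i(z)F_i(x),\qquad \theta_i(z)=1-\sum_{j=1}^J\mu_{ij}\,\tau(z/D_j).\tag{9}$$

Each $\theta_i$ is nonincreasing, takes values in $[0,1]$, and equals $1$ for $z\le D_i$. Thus $f\ge0$ and $f(0)=\pi+1$.

**Smoothness.** The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. By (P1) and (P2), $\sum_i\theta_i\nabla^2F_i$ has norm at most $2$.

We also have $|\theta_i'|\le C/D_i$ and $|\theta_i''|\le C/D_i^2$. Nonnegativity and smoothness of $F_i$ give $\|\nabla F_i\|_2^2\le4F_i\le4H_i$. Since $H_i\le D_i^{4/3}$, the remaining terms of the Hessian have norm at most $C+C\sum_i(\sqrt{H_i}/D_i+H_i/D_i^2)\le C$.

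**The first coordinate is a clock.** For all $y$ and $v$, (P2) gives

$$\partial_zf(z_k,y,v)=\omega'(z_k)+\sum_i\theta_i'(z_k)F_i<0 .$$

This coordinate has no noise, so its momentum is always negative. By induction, the first coordinate of $x^k$ is exactly $z_k$. The $z_k$ are distinct, so noise prescribed "at step $k$" can be assigned to the hyperplane $z=z_k$. The oracle therefore needs no memory.

**The gradient stays large.** Let $k\le K(T)$. If $z_k\le D_2$, then $|\omega'(z_k)|\ge c\ge c\,\varepsilon_T$. Otherwise $z_k\in[2D_j,4D_j]$ for some $1\le j<J$. On the event in (P3),

$$|\partial_zf(x^k)|\ge\frac c{D_j}\sum_{i\le j}\mu_{ij}F_i(x^k)\ge c\,\varepsilon_T.$$

It remains to construct the $F_j$ and the noise.

**Ramps.** For an interval $A$ of length $|A|\ge h/2$, the *ramp on $A$* is

$$\psi(t)=\int_{-\infty}^t\min\{h/4,\ \mathrm{dist}(t',\mathbb R\setminus A)\}\,dt'.$$

Its derivative is $1$-Lipschitz, lies in $[0,h/4]$, and vanishes outside the interior of $A$. Its total rise is between $h|A|/8$ and $h|A|/4$.

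**Sparse windows.** Let $F_j(z)$ be the sum of the ramps on the empty cells, and add no noise. Its total rise is between $\gamma Mh^2/8$ and $Mh^2/4$. By (6), properties (P1)–(P3) hold deterministically for this window.

### B.4 Forgetful windows

Let $F_j(y)$ be the ramp on $[D/2,3D/4]$. Its rise is between $Mh^2/16$ and $Mh^2/8$, so (P1) and (P2) hold.

At least half of the cells are nonempty, so $\bar n\ge1/2$ and $p:=\gamma^2/\bar n<1$. Wherever $z$ lies in the window and $y<3D/4$, each oracle call adds $2h(\chi/p-1)$ to the $y$ coordinate, with $\chi\sim\mathrm{Bernoulli}(p)$. This noise has mean zero, and variance at most $4h^2/p\le\sigma^2/\gamma^2$ by (6).

**Step 1: few cells are bad.** Draw $\chi$ in advance for every call in the window, whether or not it is used. Let $\bar\chi_k$ be the batch mean. Starting from zero, define

$$Y_k=(1-\bar\alpha_k)Y_{k-1}+\bar\alpha_k\bar\chi_k/p .$$

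Let $\hat Y_i$ be its value after cell $i$, with $\hat Y_0=0$. Then $\hat Y_i=(1-a_i)\hat Y_{i-1}+X_i$, where $X_i\ge0$ depends only on the draws in cell $i$, and $\mathbb EX_i=a_i\le1$. Let $B_i$ indicate that some draw in cell $i$ equals $1$. Note that $X_i=0$ when $B_i=0$.

Call cell $i$ *bad* if it is slow, or $B_i=1$, or $\hat Y_{i-1}\ge1/2$. In any other cell, $Y_k<1/2$ at every step.

The nonnegative quantity $\ln(1+\hat Y_i)$ starts at zero, and increases by at most $\ln(1+X_i)\le\sqrt{X_i}$ in cell $i$. If the cell is bad only for the third reason, then $\hat Y_i\le\hat Y_{i-1}/2$, and the quantity drops by at least $\ln(6/5)>1/6$. With Lemma 1, this gives

$$\#\{\text{bad cells}\}\le4\gamma M+\sum_iZ_i,\qquad Z_i=B_i+6\sqrt{X_i}.$$

The $Z_i$ are independent, with $\mathbb EZ_i^2\le49$. We have $\mathbb EB_i\le\min\{1,pn_i\}$ and $\mathbb E\sqrt{X_i}\le(\mathbb EB_i\,\mathbb EX_i)^{1/2}$, so $\mathbb EZ_i\le7\sqrt{pn_i}$. Cauchy–Schwarz gives $\sum_i\mathbb EZ_i\le7\gamma M$.

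By Chebyshev's inequality, at most $12\gamma M$ cells are bad, except with probability $49/(\gamma^2M)$. Since $M\ge D_j^{2/3}$, a large $D_0$ makes these failure probabilities sum to at most $1/4$ over all windows. Assume that no failure occurs.

**Step 2: bad cells account for little distance.** The steps other than $k_+$ that start in a given cell stay within that cell, the empty cells directly after it, and the next nonempty cell. Empty cells are bad. So the steps $k<k_+$ that start in bad cells have total length at most

$$2h\cdot12\gamma M=12\gamma D\le D/64.\tag{10}$$

**Step 3: the ramp is crossed.** Call a step *forward* if it increases $y$. Note that $y^k\le z_k$ always. We prove the following by induction over the forgetful windows:

- all steps outside these windows are forward;
- the $y$ momentum is negative on entry to each of them;
- the non-forward steps in window $j$ have total length at most $D_j/64$.

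Before the first such window, $g_y^k=\omega'(y^k)<0$, so all steps are forward.

Consider a forgetful window. Earlier non-forward steps have total length at most $D/64$. Let $k'$ be the first index in $[k_-,k_+]$ with $y^{k'}\ge3D/4$, or $k_+$ if there is none. We claim that every non-forward step in $[k_-,k')$ starts in a bad cell.

Suppose this is true of the steps before $k$, where $k\le k'$. By (10),

$$y^l\ge z_l-D/16\ge7D/16\qquad(k_-\le l\le k).\tag{11}$$

Earlier ramps end by $3D/8$, and later ones start at $D$ or beyond. Hence $\partial_yf(x^l)\le h$. If $k<k'$, the noise is active at all these steps, so $g_y^l\le h(2\bar\chi_l/p-1)$. Then (7) gives

$$m_y^{k+1}\le W_kh\,(2Y_k-1).$$

This is negative unless the cell of step $k$ is bad. The claim follows, and (11) holds up to $k'$.

Fewer than $\gamma M$ cells are empty, so $z_{k_+}\ge D-(\gamma M+1)h\ge7D/8$. By (11), we therefore have $y^{k'}\ge3D/4$ even when $k'=k_+$.

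The momentum $m_y^{k'}$ is negative, because either $k'=k_-$ or the preceding step increased $y$. From step $k'$ until the next forgetful window, the noise is inactive and $g_y^k=\omega'(y^k)<0$. All those steps are forward, which completes the induction.

In later forgetful windows, (11) keeps $y$ above $7D/8$. So $F_j$ stays at its maximum from step $k'$ onward, as (P3) requires.

### B.5 Inertial windows

We treat the heads with $q_i\ge1$ in chronological order, across all inertial windows $j\le J$. Each receives its own subspace $E$ of $\mathcal V$, orthogonal to all the others. We maintain the invariant that, from the first momentum update of a head onward, earlier subspaces have zero momentum and zero gradient.

Fix such a head $i$, and write $q=q_i$. Let $\zeta$ be the right endpoint of its cell and $k_1$ its last step. Let $k_2$ be the first step with $z_{k_2}\ge\zeta+qh$.

**Step 1: inject momentum of known size.** Let $E=\bigoplus_{k\in I_i}E_k$, with each $E_k$ a copy of $\mathbb R^{d_0}$. At step $k\in I_i$, each oracle call adds $\nu$ times a uniformly random signed basis vector of $E_k$. The amplitude $\nu>0$ is chosen in Step 3.

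Except with probability at most $b_k^2/d_0$, the calls in batch $k$ use distinct coordinates. The batch noise is then $-\nu b_k^{-1/2}u_k$ for a unit vector $u_k\in E_k$. Assume this holds for every $k\in I_i$.

Put $w_k=\bar\alpha_k\prod_{k<l\le k_1}(1-\bar\alpha_l)$, so that $\sum_{k\in I_i}w_k=a_i$. Define

$$R=\Big(\sum_{k\in I_i}\frac{w_k^2}{b_k}\Big)^{1/2}\ge\frac{a_i}{\sqrt{n_i}},\qquad \phi_k=\frac{w_k}{R\sqrt{b_k}},\qquad u=\sum_{k\in I_i}\phi_ku_k .$$

The inequality is Cauchy–Schwarz, and $u$ is a unit vector.

Suppose the gradient in $E$ vanishes during the head, which Step 2 verifies. Then the $E$ component of $\bar m^{k_1+1}$ is $-\nu Ru$. Also, for $k\le k_1$, the position $v_E^k$ is a combination of the $u_l$ with nonnegative coefficients that are nondecreasing in $k$. These coefficients are deterministic. Because the update is normalized, they do not depend on $\nu$.

**Step 2: place a ramp in every possible direction.** Define

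$$Q(v)=\sum_{k\in I_i}\ \max_{w\in E_k,\ \|w\|_2\le\phi_k}\Big(\langle w,v\rangle-\frac h4\|w\|_2^2\Big).$$

The $E_k$ component of $\nabla Q$ is the projection of $2v_{E_k}/h$ onto the ball of radius $\phi_k$. Hence $\|\nabla Q\|_2\le1$, and $\nabla Q$ is $(2/h)$-Lipschitz. Moreover, $Q$ depends only on the norms $\|v_{E_k}\|_2$ and is nondecreasing in each.

Consider the ray $v_E^{k_1}+tu$. For $t\ge h/2$, every projection is saturated. There $\nabla Q=u$ and $Q=Q_0+t$, where $Q_0$ is deterministic and independent of $\nu$.

Put $t_*=\zeta-z_{k_1}>0$, and let $\psi$ be the ramp on

$$[\,Q_0+t_*+h/2,\ \ Q_0+t_*+qh\,].$$

This head contributes the term $\psi(Q(v))$ to $F_j$. Its gradient is Lipschitz with constant at most $1+(h/4)(2/h)=3/2$, and its rise is between $qh^2/16$ and $qh^2/4$.

For $k\le k_1$ we have $Q(v^k)\le Q_0+h/2$, so the gradient vanishes, as Step 1 assumed. At the point of the ray with parameter $t\ge0$, the gradient is $\psi'(Q_0+t)\,u$.

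**Step 3: spend the momentum on the ramp.** The steps $k_1<k<k_2$ are exactly those in the follower cells. Put

$$\Pi_k=\prod_{k_1<l\le k}(1-\bar\alpha_l),\qquad \Gamma_k=\sum_{k_1<l\le k}\frac{\bar\alpha_l}{\Pi_l}\,\psi'(Q_0+z_l-z_{k_1}).$$

By (8) and the bound $1-a\ge e^{-2a}$ on $[0,1/2]$, we have $\Pi_{k_2-1}\ge e^{-8\tilde a_i}$. Since $\bar\alpha_l/\Pi_l=1/\Pi_l-1/\Pi_{l-1}$ and $\tilde a_i\le1$,

$$\Gamma_{k_2-1}\le\frac h4\big(e^{8\tilde a_i}-1\big)\le Ch\tilde a_i.$$

Choose $\nu=(\Gamma_{k_2-1}+\delta)/R$, with $0<\delta\le h\tilde a_i$. The definition of $\ell_i$ and (6) give the required noise bound:

$$\nu\le Ch\,2^{-\ell_i}\sqrt{n_i}\le Ch\sqrt{\bar n/\gamma}\le C\sigma .$$

Recall that $\theta_j=1$ throughout the window. Using (7), induction on $k_1\le k<k_2$ gives

$$m_v^{k+1}=-W_k\Pi_k\,(\nu R-\Gamma_k)\,u,\qquad v_E^{k+1}=v_E^{k_1}+(z_{k+1}-z_{k_1})\,u.$$

Indeed $\nu R-\Gamma_k\ge\delta>0$, so every such step moves along $u$. At step $k_2$, the iterate has reached the top of the ramp, where the gradient in $E$ is zero and $\nabla Q=u$.

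**Step 4: erase the remainder.** The remaining momentum is $-\delta W_{k_2-1}\Pi_{k_2-1}u$. Put

$$\delta'=\delta\,W_{k_2-1}\Pi_{k_2-1}\,(1-\alpha_{k_2})/\alpha_{k_2}.$$

At step $k_2$, each oracle call adds $\delta'(1-\chi'/p')\nabla Q(v)$, with $\chi'\sim\mathrm{Bernoulli}(p')$. This noise has mean zero and variance at most $\delta'^2/p'$.

Except with probability at most $p'b_{k_2}$, all these draws are zero. The $E$ component of $m^{k_2+1}$ is then exactly zero, so $v_E$ never moves again. The next head starts no earlier than step $k_2$, so the invariant is preserved.

**Choice of constants.** Only finitely many steps are involved. First choose $d_0$ large and $p'$ small, so that all the exceptional events have total probability at most $1/4$. Then choose each $\delta$ small enough that $\delta'^2/p'\le\sigma^2$.

The terms of $F_j$ use disjoint coordinates, and their rises sum to a value between $\gamma Mh^2/16$ and $Mh^2/4$. This gives (P1), (P2) and the inertial part of (P3). Together with B.4, the total failure probability is at most $1/2$.

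At any point, the oracle adds at most one noise term from each of B.4, Step 1 and Step 4. Its support is therefore finite, and its variance is at most $C\sigma^2$. Proposition 2 follows. ∎

### B.6 From blocks to signSGD and Muon

**Lemma 2.** *For any finite set $\mathcal U$ of unit vectors in $\mathcal V$, there are $d'$ and a linear map $P_v:\mathbb R^{d'}\to\mathcal V$ with $\|P_v\|_{\rm op}^2\le\pi/d'$ and $P_v\,\mathrm{sign}(P_v^\top u)=u$ for all $u\in\mathcal U$.*

*Proof.* Let $\Xi$ be a standard Gaussian vector in $\mathcal V$. Partition its values by the sign pattern of $(\langle\Xi,u\rangle)_{u\in\mathcal U}$. For each pattern $e$ of probability $p_e>0$, let $\xi_e$ be the conditional mean of $\Xi$. The vector $\xi_e$ has the same sign pattern. Hence, for $u\in\mathcal U$,

$$\sum_ep_e\,\xi_e\,\mathrm{sign}\langle\xi_e,u\rangle=\mathbb E\big[\Xi\,\mathrm{sign}\langle\Xi,u\rangle\big]=\sqrt{2/\pi}\,u.$$

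Jensen's inequality gives $\sum_ep_e\xi_e\xi_e^\top\preceq I$.

For large $d'$, choose integers $d_e\ge p_ed'/2$ that sum to $d'$. Let $P_v$ have $d_e$ columns equal to $\sqrt{\pi/2}\,p_e\xi_e/d_e$, for each $e$. The required identity follows from the display, and

$$P_vP_v^\top=\frac\pi2\sum_e\frac{p_e^2}{d_e}\,\xi_e\xi_e^\top\preceq\frac\pi{d'}I.\qquad∎$$

Take $\mathcal U$ to be the set of all directions of nonzero $v$ momenta that can occur up to step $K(T)$ in Proposition 2. It is finite because the oracle has finite support. Let $d=3d'$, and let $P$ be block diagonal with blocks $\mathbf 1^\top/d'$, $\mathbf 1^\top/d'$ and $P_v$.

Run signSGD on $\tilde f(\tilde x)=f(P\tilde x)$ with oracle $P^\top G(P\tilde x,\xi)$. By Lemma 2 and induction, $\tilde m^k=P^\top m^k$ and $P\tilde x^k=x^k$ for $k\le K(T)$. Here $\rho=\sqrt d$, and

$$\|P\tilde x\|_2\le\sqrt{3\pi}\,\|\tilde x\|_\infty,\qquad |g_z|\le\|P^\top g\|_1\le\rho\,\|P^\top g\|_2\le\sqrt{3\pi}\,\|g\|_2 .$$

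So the smoothness and noise parameters grow by absolute factors, and the gradient lower bound is preserved. This proves (4) for signSGD.

For Muon, use $X\mapsto\tilde f(\mathrm{diag}\,X)$ on $\mathbb R^{d\times d}$, with diagonal stochastic gradients. The polar factor of a diagonal matrix is its entrywise sign, and its nuclear norm is the $\ell_1$ norm of its diagonal. Also $\|\mathrm{diag}\,X\|_\infty\le\|X\|_{\rm op}$, and again $\rho=\sqrt d$. Thus (4) holds for Muon, which completes the proof of Theorem 1. ∎

### B.7 Fixed model: proof of Theorem 3

Let $\underline\alpha=\inf_k\alpha_k$. We now call a window sparse if at least $\gamma M$ cells contain fewer than $1/\underline\alpha$ steps. Each such cell contains an open interval of length $\underline\alpha h/2$ that avoids all $z_k$. Place a ramp on that interval, with $h$ replaced by $\underline\alpha h/2$. The total rise is at least $c\,\underline\alpha^2H_j$.

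In any other window, fewer than $\gamma M$ cells are empty. Since $\bar\alpha_k\ge\underline\alpha$, all but $\gamma M$ cells have $a_i\ge1-e^{-1}>1/2$. Appendix B.4 uses only bounds on the numbers of empty and slow cells, so it applies.

No $v$ block is needed, and the method is signSGD on $(z,y)\in\mathbb R^2$. The functions $F_j$ and the noise do not depend on $T$.

By (5) and the divergence assumption, $\limsup_T\varepsilon_T/r(T)=\infty$. Choose increasing budgets $T^{(l)}$, $l\ge1$, with $\varepsilon_{T^{(l)}}\ge4^l\,r(T^{(l)})$. Let $\theta_i^{(l)}$ be the weight in (9) for budget $T^{(l)}$, with $\theta_i^{(l)}\equiv1$ for $i>J(T^{(l)})$.

Use (9) with all windows that have $T_i<\infty$, and with weights $\theta_i=\sum_l2^{-l}\theta_i^{(l)}$. The sum over $i$ is locally finite by (P1) and (P2). The averaged weights obey the same bounds as before, so the smoothness and clock arguments are unchanged.

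The event in B.4 has probability at least $3/4$ and covers all windows at once. On it, for every $l$,

$$\min_{k\le K(T^{(l)})}|\partial_zf(x^k)|\ge c\,\underline\alpha^2\,2^{-l}\varepsilon_{T^{(l)}}\ge c\,\underline\alpha^2\,2^l\,r(T^{(l)}).$$

Dividing $f$ and the oracle by an absolute constant proves the claim for signSGD. The diagonal lifting of B.6 proves it for Muon. ∎

### B.8 Matching schedules: proof of Theorem 2

**Lemma 3.** *Let $s_k>0$ be nonincreasing, with $\eta_k\le\alpha_ks_k$ and $\alpha_k\le b_ks_k^2$. Put $\Sigma_K=\sum_{k\le K}\alpha_ks_k^2$. For every norm and problem,*

$$\min_{k\le K}\mathbb E\|\nabla f(x^k)\|_\star\le C(\Delta+L+\sigma)\,\frac{1+s_0+\Sigma_K}{\sum_{k\le K}\eta_k}.$$

*Proof.* Let $e^k=m^{k+1}-\nabla f(x^k)$. Smoothness and the definition of the LMO give

$$f(x^{k+1})\le f(x^k)-\eta_k\|\nabla f(x^k)\|_\star+2\eta_k\|e^k\|_\star+L\eta_k^2/2.\tag{12}$$

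Unroll the momentum recursion. Using $\|\nabla f(0)\|_\star\le\sqrt{2L\Delta}$ and the orthogonality of martingale differences, we get $\mathbb E\|e^k\|_\star\le\Lambda_k+\sigma\sqrt{V_k}$. Here $\Lambda_0=\sqrt{2L\Delta}$, $V_{-1}=0$, and

$$\Lambda_k=(1-\alpha_k)(\Lambda_{k-1}+L\eta_{k-1}),\qquad V_k=(1-\alpha_k)^2V_{k-1}+\alpha_k^2/b_k .$$

For $k\ge1$, the first recursion gives $\alpha_k\Lambda_k\le\Lambda_{k-1}+L\eta_{k-1}-\Lambda_k$. Multiplying by $s_k\le s_{k-1}$ yields

$$\eta_k\Lambda_k\le s_{k-1}\Lambda_{k-1}-s_k\Lambda_k+L\alpha_{k-1}s_{k-1}^2 .$$

Hence $\sum_{k\le K}\eta_k\Lambda_k\le2s_0\Lambda_0+L\Sigma_K$.

The second recursion gives $(1+\alpha_k)V_k\le V_{k-1}+2\alpha_ks_k^2$, so $\sum_{k\le K}\alpha_kV_k\le2\Sigma_K$. By Cauchy–Schwarz, $\sum_{k\le K}\eta_k\sqrt{V_k}\le\sqrt2\,\Sigma_K$.

Finally, $\sum_{k\le K}\eta_k^2\le\Sigma_K$. Summing (12) over $k\le K$ and taking expectations proves the lemma. ∎

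Now take $s$ as in Theorem 2. It is nonincreasing and at most $1$. Since $r$ is nonincreasing,

$$t\,s(t)^3=\max\Big\{1,\ \sup_{T\ge1}\frac{\min\{1,t/T\}}{r(T)}\Big\},$$

which is nondecreasing in $t$. For $T\ge t$, monotonicity of $r$ and the bound $\sum_{T'\ge T}T'^{-7/3}\ge\frac34T^{-4/3}$ give

$$(T\,r(T))^{-4/3}\le\frac43\sum_{T'\ge t}T'^{-7/3}\,r(T')^{-4/3}.$$

Take the supremum over $T\ge t$ and sum over $t$. This gives $\sum_ts(t)^4\le\sum_tt^{-4/3}+4/3\le6$.

By (3), $b_k\le\lambda s_k^{-2}\le\lambda t_k$. So for $t_k\le t<t_{k+1}$ we have $s(t)^3\le s_k^3\le(1+\lambda)s(t)^3$. For $K=K(T)$ we have $t_{K+1}>T+1$, and therefore

$$\Sigma_K\le\sum_kb_ks_k^4\le6(1+\lambda)^{4/3},\qquad \sum_{k\le K}\eta_k\ge\frac1\lambda\sum_{k\le K}b_ks_k^3\ge\frac{T\,s(T)^3}\lambda\ge\frac1{\lambda\,r(T)}.$$

Lemma 3 completes the proof. ∎

### B.9 Proofs for Section 3.2

**Corollary 1.** Necessity follows from Theorem 1. For sufficiency, multiply $r$ by a constant so that the series is at most $1$, and apply Theorem 2. ∎

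**Corollary 2.** The risk is nonincreasing in $T$, so $\kappa(T)\le2\kappa(T^{(i)})$ on $[T^{(i)},2T^{(i)})$. These intervals are disjoint, and $\sum1/T\ge1/2$ on each. Thus (2) gives part 1.

For part 2, take $r(T)=3\min\{(\kappa_i/T^{(i)})^{1/4}:T^{(i)}\le T\}$, with $\min\emptyset=\infty$. Then

$$\sum_T(T\,r(T))^{-4/3}\le4\cdot3^{-4/3}\sum_i\kappa_i^{-1/3}\le1 .$$

Apply Theorem 2 with $b_k=1$ and $\lambda=1$. The final claim follows from part 1, and from part 2 with $\kappa_i=n^3$. ∎

**Corollary 3.** Implied constants may depend on the schedule and on $\Delta,L,\sigma$. Since $\alpha_k\le1$, we have $b_k=O(\sqrt{t_k})$. Hence $t_{k+1}\asymp t_k$ and $z_{k+1}\asymp t_k^{1/4}$.

Lemma 3 applies with $s_k$ a large multiple of $t_k^{-1/4}$. Then $\Sigma_{K(T)}=O(\sum_{k\le K(T)}b_k/t_k)=O(\log T)$, which gives the upper bound.

For the lower bound, $T_j\asymp D_j^4$, so $H_j\asymp1$ and $S_j\asymp j+1$. Therefore $\varepsilon_T\asymp(J+1)/D_J\asymp T^{-1/4}\log T$, and (4) applies. ∎

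**Proposition 1.** Put $e^k=g^k-\nabla f(x^k)$. Smoothness gives

$$L\big(f(x^{k+1})-f(x^k)\big)\le-\tfrac12\|g^k\|_\star^2+\|g^k\|_\star\|e^k\|_\star\le-\tfrac14\|g^k\|_\star^2+\|e^k\|_\star^2 .$$

We have $\|\nabla f(x^k)\|_\star^2\le2\|g^k\|_\star^2+2\|e^k\|_\star^2$ and $\mathbb E\|e^k\|_\star^2\le\sigma^2/b_k$. Summing,

$$\sum_{k\le K}\mathbb E\|\nabla f(x^k)\|_\star^2\le8L\Delta+10\sigma^2\sum_kb_k^{-1}=O(1).$$

Thus $\mathrm{risk}(T)^4=O(K(T)^{-2})$. Since $T\asymp K(T)^2\log^{1+\delta}K(T)$, we conclude that $\kappa(T)=O(\log^{1+\delta}T)$. ∎
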